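\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage{tcolorbox}
\usepackage[round]{natbib}
\usepackage{hyperref}

\declaretheorem{proposition}
\declaretheorem{corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{insight}{Insight}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ddt}{\frac{\mathrm{d}}{\mathrm{d}t}}

\title{Why does Self-Prediction leave a Subspace?\\ A Short Proof with One Left Eigenvector}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main stability result of \citet{voelcker2024}: if the transition matrix is real diagonalizable with positive eigenvalues, then every invariant subspace other than a top-$k$ one is an unstable stationary point of linear latent self-prediction.
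We multiply the dynamics by a left eigenvector that annihilates the subspace.
The equation factors, and a positive eigenvalue of the Jacobian can be read off without computing the Jacobian.
The argument also avoids an orthogonality claim in the original proof that can fail for non-symmetric transitions.
As in that proof, a subspace is represented by a basis of eigenvectors.
A three-state chain shows that the statement would be false for arbitrary bases.
\end{abstract}

\section{Introduction}

In latent self-prediction, a reinforcement learning agent trains its features to predict their own next values.
\citet{tang2023} modeled this with a matrix differential equation and, for symmetric transitions, linked the learned features to leading eigenvectors.
\citet[Proposition~1]{voelcker2024} replaced symmetry by real diagonalizability with positive eigenvalues.
Their result says that all invariant subspaces are stationary and that those other than the top-$k$ ones are unstable.

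Their proof differentiates the least-squares latent model, assembles a Jacobian--vector product, and constructs an eigenvector of the Jacobian.
It treats a missing eigenvector of the transition matrix as orthogonal to the subspace, which need not be true without symmetry.
This leads to two questions: \emph{(a) Can the instability be proved without this computation and without orthogonality?}
\emph{(b) Does it matter which basis of the subspace the encoder holds?}

In Section~\ref{sec:eigen}, we answer the first question with a single identity.
The complete proof, in Appendix~\ref{app:proofs}, uses only elementary linear algebra and the definition of a derivative.
In Section~\ref{sec:bases}, the same identity shows that the basis does matter.
In Section~\ref{sec:value}, we add a direct proof of the companion result of Voelcker et al.\ on temporal difference (TD) learning.
The main proof does not depend on either addition.

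\section{Background}

We use the model of \citet{tang2023} in the notation of \citet{voelcker2024}.

\textbf{Policy evaluation.}
A fixed policy on $n$ states has a stochastic transition matrix $P=P^\pi$ and a reward vector $r^\pi$.
For a discount $\gamma\in[0,1)$, its value function $V^\pi=\sum_{t\ge0}\gamma^tP^tr^\pi$ satisfies the Bellman equation $V^\pi=r^\pi+\gamma PV^\pi$.

\textbf{Invariant subspaces.}
A subspace $U\subseteq\R^n$ is \emph{invariant} if $PU\subseteq U$.
We identify a basis of $U$ with the matrix that has these vectors as columns, and call it an \emph{eigenbasis} if they are right eigenvectors of $P$.
A subspace is \emph{top-$k$} if it has an eigenbasis whose eigenvalues are the $k$ largest of $P$, counted with multiplicity.
Ties may be broken in any way.

\subsection{The linear model of latent self-prediction}

\begin{assumption}\label{ass:model}
States are one-hot vectors $x$, sampled uniformly.
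The encoder $\Phi\in\R^{n\times k}$ has rank $k<n$.
The latent model $F\in\R^{k\times k}$ is at all times optimal for the current encoder (the two-timescale regime).
\end{assumption}

The loss is $L_{\mathrm{lat}}=\mathbb{E}_x\|x^\top\Phi F-[x^\top P\Phi]_{\mathrm{sg}}\|_2^2$, where the bracket is held constant under differentiation.
Up to a rescaling of time, it gives the flow
\begin{equation}\label{eq:flow}
\ddt\Phi=G(\Phi):=\bigl(P\Phi-\Phi F(\Phi)\bigr)F(\Phi)^\top,
\qquad
F(\Phi):=(\Phi^\top\Phi)^{-1}\Phi^\top P\Phi .
\end{equation}
This is the two-timescale system of Voelcker et al., with the projection multiplied out.\footnote{Their Proposition~1 also lists the assumption that observation matrices are invertible. The proposition and its proof concern the one-hot flow \eqref{eq:flow}, in which no observation matrix occurs.}
Both $F$ and $G$ are smooth on the open set of matrices of rank $k$.
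Since $\Phi^\top G(\Phi)=0$, the Gram matrix $\Phi^\top\Phi$ is conserved, as observed by \citet{tang2023}.
At a stationary point $\Phi_*$, we write $F_*=F(\Phi_*)$.
The Jacobian there is the linear map
\[
J(\Delta)=\lim_{\varepsilon\to0}G(\Phi_*+\varepsilon\Delta)/\varepsilon,
\qquad \Delta\in\R^{n\times k}.
\]

\begin{definition}[Instability]\label{def:unstable}
A stationary point is \emph{asymptotically unstable} if $J$ has an eigenvalue with positive real part.
An invariant subspace of a real diagonalizable $P$ is asymptotically unstable if each of its eigenbases is.
\end{definition}

These are the conventions in the proof of Voelcker et al., which takes the columns of $\Phi_*$ to be eigenvectors and uses that $F_*$ is then diagonal.
They follow \citet{lelan2023}, who make the choice of an eigenbasis explicit in their theorem on TD learning.

\section{Stability of the self-prediction loss}\label{sec:stability}

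We first treat the bases of Definition~\ref{def:unstable} and then turn to arbitrary ones.

\subsection{Case 1: Bases of eigenvectors}\label{sec:eigen}

The following is Proposition~1 of \citet{voelcker2024}, with a slightly stronger conclusion.

\begin{restatable}[Stationarity and instability]{proposition}{MainResult}\label{prop:main}
Let Assumption~\ref{ass:model} hold, and let $\Phi_*$ be a basis of a $k$-dimensional invariant subspace $U$.
\begin{enumerate}
\item[(i)] $\Phi_*$ is a stationary point of \eqref{eq:flow}.
\item[(ii)] If $P$ is real diagonalizable with positive eigenvalues and $U$ is not top-$k$, then $U$ is asymptotically unstable. In fact, $J$ has a positive real eigenvalue whenever $F_*$ is symmetric, as it is at every eigenbasis.
\end{enumerate}
\end{restatable}

The eigenvalues of $P$ may be repeated, and its eigenvectors need not be orthogonal.
When $P$ is symmetric, part (ii) also covers all orthonormal bases, since then $F_*=\Phi_*^\top P\Phi_*$ is symmetric.

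The proof rests on one observation.
If $w^\top P=\lambda w^\top$, then \eqref{eq:flow} gives, for every encoder $\Phi$,
\begin{equation}\label{eq:key}
w^\top G(\Phi)=(w^\top\Phi)\,\bigl(\lambda I-F(\Phi)\bigr)F(\Phi)^\top .
\end{equation}
We choose $w$ so that the first factor vanishes at $\Phi_*$.
To linearize the product, we then need the \emph{value} of $F$ at $\Phi_*$ but not its derivative.

This removes all of the computation in the original proof: the derivative of the inverse Gram matrix, the derivative of $F$, the formula for $J$ on orthogonal perturbations, and the construction of a right eigenvector of $J$.
It also bypasses the orthogonality claim, which we examine in Appendix~\ref{app:example}.

\begin{tcolorbox}[boxrule=0.2mm,colback=white]
\begin{insight}[Growth of a missing mode]
If an eigenbasis contains the eigenvalue $\mu>0$ and misses a larger eigenvalue $\lambda$, then in the linearized flow the missing mode grows in the column of $\mu$ at rate $\mu(\lambda-\mu)$.
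\end{insight}
\end{tcolorbox}

The instability moves the span of the features, and not just the basis within that span.
It also persists with finite steps and without the two-timescale limit.

\begin{restatable}[Other forms of instability]{corollary}{OtherForms}\label{cor:forms}
In the setting of Proposition~\ref{prop:main}(ii), let $F_*$ be symmetric.
\begin{enumerate}
\item[(a)] There are encoders arbitrarily close to $\Phi_*$, with the same Gram matrix, that flow to a basis of one fixed subspace $U'\neq U$.
\item[(b)] For every step size $\eta>0$, the Jacobian of $\Phi\mapsto\Phi+\eta G(\Phi)$ at $\Phi_*$ has an eigenvalue greater than $1$.
\item[(c)] For all learning rates $\alpha_\Phi,\alpha_F>0$, the pair $(\Phi_*,F_*)$ is an asymptotically unstable stationary point of
\[
\ddt\Phi=2\alpha_\Phi(P\Phi-\Phi F)F^\top,\qquad
\ddt F=2\alpha_F\Phi^\top(P\Phi-\Phi F).
\]
\end{enumerate}
\end{restatable}

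\subsection{Case 2: Arbitrary bases}\label{sec:bases}

Voelcker et al.\ state their proposition in terms of subspaces, so one might read it as a claim about every basis.
That reading is false, even for orthonormal encoders and a chain whose stationary distribution is uniform.
We write $\one$ for the vector of ones.

\begin{restatable}[Stable bases of a bottom subspace]{proposition}{Counterexample}\label{prop:counter}
Let $k=2$ and
\[
P=\frac1{10}\begin{pmatrix}6&4&0\\1&3&6\\3&3&4\end{pmatrix}.
\]
The eigenvalues of $P$ are $1$, $0.2$ and $0.1$, and $U=\one^\perp$ is the invariant subspace of the two smallest.
Every orthonormal basis $\Phi_*$ of $U$ is Lyapunov stable for \eqref{eq:flow}, and every solution that starts sufficiently close to $\Phi_*$ converges to a basis of $U$.
\end{restatable}

By Proposition~\ref{prop:main}, the eigenbases of this same subspace are unstable.
Some condition on the basis is therefore necessary in any version of the result.

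\begin{tcolorbox}[boxrule=0.2mm,colback=white]
\begin{insight}[Dependence on the basis]
The span of the features does not determine their stability.
Even with positive eigenvalues, an open set of initial encoders can converge to a subspace that is not top-$k$.
\end{insight}
\end{tcolorbox}

\section{Consequences for value function learning}\label{sec:value}

For value weights $\hat V\in\R^k$, let $\delta=r^\pi+\gamma P\Phi\hat V-\Phi\hat V$ be the TD residual.
TD learning moves $\hat V$ along $\Phi^\top\delta$ and $\Phi$ along $\delta\hat V^\top$.
In the two-timescale regime, $\hat V$ solves $\Phi^\top\delta=0$.
With self-prediction as an auxiliary task, the encoder moves along $\delta\hat V^\top+G(\Phi)$.
The following is Proposition~5 of \citet{voelcker2024}.

\begin{restatable}[A joint stationary point]{proposition}{Joint}\label{prop:joint}
Let Assumption~\ref{ass:model} hold, let $P$ be real diagonalizable, and let $r^\pi$ lie in the span of at most $k$ eigenvectors.
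Then some orthonormal encoder whose span contains $r^\pi$ is stationary for two-timescale TD learning, both with and without the auxiliary task, and its value estimate equals $V^\pi$.
\end{restatable}

As in Proposition~\ref{prop:main}(i), it is enough to check that a residual vanishes.

\section{Conclusions}

The instability of invariant subspaces that are not top-$k$ can be seen in the single coordinate $w^\top\Phi u$, where $w$ picks out a missing mode and $u$ a weaker mode held by the encoder.
This gives a proof of a few lines, valid for all real diagonalizable transition matrices with positive eigenvalues.
The same factorization shows that the result does not imply convergence to a top-$k$ subspace from almost every initialization.

\begin{thebibliography}{9}

\bibitem[Arbel et~al.(2026)]{arbel2026}
M.~Arbel, B.~Terver, and J.~Ponce.
PEIRA: Learning predictive encoders through inter-view regressor alignment.
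arXiv:2605.17671, 2026.

\bibitem[Han et~al.(2026)]{han2026}
Z.~Han, Y.~Zhao, and Q.~Li.
Learning macroscopic dynamics without reconstructing microscopic states.
arXiv:2609.37392, 2026.

\bibitem[Hofbauer and Sigmund(1998)]{hofbauer1998}
J.~Hofbauer and K.~Sigmund.
\emph{Evolutionary Games and Population Dynamics}.
Cambridge University Press, 1998.

\bibitem[Kelley(1967)]{kelley1967}
A.~Kelley.
The stable, center-stable, center, center-unstable, unstable manifolds.
\emph{Journal of Differential Equations}, 3:546--570, 1967.

\bibitem[Le~Lan et~al.(2023)]{lelan2023}
C.~Le~Lan, S.~Tu, M.~Rowland, A.~Harutyunyan, R.~Agarwal, M.~G. Bellemare, and W.~Dabney.
Bootstrapped representations in reinforcement learning.
\emph{ICML}, 2023. arXiv:2306.10171.

\bibitem[Senge(2026)]{senge2026}
S.~Senge.
LAIF: Autoresearch for the rest of us. A framework for open computational problems, with its results of October and November 2026.
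arXiv:2612.01141, 2026.

\bibitem[Tang et~al.(2023)]{tang2023}
Y.~Tang, Z.~D. Guo, P.~H. Richemond, B.~\'Avila~Pires, et~al.
Understanding self-predictive learning for reinforcement learning.
\emph{ICML}, 2023. arXiv:2212.03319.

\bibitem[Tsuzuki and Ohki(2024)]{tsuzuki2024}
D.~Tsuzuki and K.~Ohki.
Low-rank approximated Kalman--Bucy filters using Oja's principal component flow for linear time-invariant systems.
arXiv:2403.03104, 2024.

\bibitem[Voelcker et~al.(2024)]{voelcker2024}
C.~Voelcker, T.~Kastner, I.~Gilitschenski, and A.-m. Farahmand.
When does self-prediction help? Understanding auxiliary tasks in reinforcement learning.
\emph{Reinforcement Learning Conference}, 2024. arXiv:2406.17718.

\end{thebibliography}

\appendix

\section{Motivating example}\label{app:example}

Two states are enough to show why we use left eigenvectors. Take
\[
P=\begin{pmatrix}1&0\\ 1/2&1/2\end{pmatrix},\qquad
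\Phi_*=\begin{pmatrix}0\\1\end{pmatrix},\qquad F_*=\tfrac12 .
\]
The proof of \citet{voelcker2024} perturbs $\Phi_*$ along the missing right eigenvector $v=(1,1)^\top$ and uses $\Phi_*^\top v=0$.
Here $\Phi_*^\top v=1$, and $J(v)=(1/4,0)^\top$ is not a multiple of $v$.
Their argument can be repaired by first projecting $v$ onto $U^\perp$, at the cost of one more step.

The left eigenvector $w=(1,0)^\top$ is orthogonal to $\Phi_*$ from the start.
For the first entry $a=w^\top\Phi$ of the encoder, \eqref{eq:key} reads $\ddt a=a(1-F)F$.
The growth rate at $\Phi_*$ is therefore $1/4$.

\section{Related work}

The flow \eqref{eq:flow} is due to \citet{tang2023}, who also proved Proposition~\ref{prop:main}(i) for orthonormal encoders and real diagonalizable $P$.
Their trace objective is monotone for symmetric $P$, but not in general.
The statements of Propositions~\ref{prop:main} and~\ref{prop:joint} are due to \citet{voelcker2024}, whose instability argument adapts that of \citet{lelan2023}.
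It is the only earlier argument we know for Proposition~\ref{prop:main}(ii) without symmetry of $P$.

The closest method is that of \citet[Theorem~1]{tsuzuki2024} for Oja's flow with a non-symmetric matrix.
They linearize in eigenvector coordinates and keep the block of omitted modes, which in the diagonalizable case amounts to multiplying by all omitted left eigenvectors.
Oja's flow lacks the final factor $F^\top$ of \eqref{eq:flow}, so their theorem does not apply here.
That factor is what makes Proposition~\ref{prop:counter} possible.

Reading off an eigenvalue from an equation $\ddt x_i=x_if_i(x)$ at a point with $x_i=0$ is the familiar invasion argument of population dynamics \citep{hofbauer1998}.
Our contribution is to observe that one left eigenvector puts self-prediction in this form, and to derive the short proof and the counterexample from it.

Several recent papers study related questions under symmetry.
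\citet{arbel2026} classify the stable equilibria of a symmetrized, regularized variant through a spectral decomposition of its Jacobian.
\citet[Appendix~B.5.3]{han2026} prove instability of an incorrect subspace for a different training scheme and a symmetric system matrix.
\citet[Section~10.37.5]{senge2026} considers the limit of the flow for symmetric $P$ and lists the instability statement as previously known.

\section{Helpful lemmata}

Both facts below are standard.
The second is needed only for Corollary~\ref{cor:forms}(a).

\begin{lemma}[Extending an eigenbasis]\label{lem:basis}
If $P$ is real diagonalizable, every invariant subspace $U$ has an eigenbasis that extends to an eigenbasis of $\R^n$.
\end{lemma}

\begin{proof}
The spectral projections of $P$ are polynomials in $P$, so $U$ is the sum of its intersections with the eigenspaces.
Choose a basis of each intersection and extend it within its eigenspace.
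\end{proof}

\begin{lemma}[From the unstable manifold theorem; \citealp{kelley1967}]\label{lem:manifold}
If a smooth vector field vanishes at $x_*$ and its Jacobian there has an eigenvalue with positive real part, then some non-constant solution $(x_t)_{t\le0}$ tends to $x_*$ as $t\to-\infty$.
\end{lemma}

\section{Proofs of main results}\label{app:proofs}

\subsection*{Proofs for Section~\ref{sec:stability}}

\MainResult*

\begin{proof}
(i) By invariance, $P\Phi_*=\Phi_*A$ for some matrix $A$.
Then $F_*=A$, so $G(\Phi_*)=0$.
At an eigenbasis, $A$ is diagonal and hence symmetric.

(ii) Take an eigenbasis $v_1,\dots,v_n$ of $\R^n$ whose first $k$ vectors span $U$ (Lemma~\ref{lem:basis}).
Since $U$ is not top-$k$, there are $i\le k<j$ such that the eigenvalues $\mu$ of $v_i$ and $\lambda$ of $v_j$ satisfy $0<\mu<\lambda$.
Let $w^\top$ be row $j$ of $[v_1\cdots v_n]^{-1}$, and define $u$ by $\Phi_*u=v_i$.
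Both vectors are nonzero, and as $F_*$ is symmetric,
\[
w^\top P=\lambda w^\top,\qquad w^\top\Phi_*=0,\qquad F_*^\top u=F_*u=\mu u .
\]
For any $\Delta$ and small $\varepsilon$, put $\Phi=\Phi_*+\varepsilon\Delta$. The first two relations give
\[
w^\top G(\Phi)\,u
=w^\top\bigl(P\Phi-\Phi F(\Phi)\bigr)F(\Phi)^\top u
=\varepsilon\,w^\top\Delta\,\bigl(\lambda I-F(\Phi)\bigr)F(\Phi)^\top u .
\]
Divide by $\varepsilon$ and let $\varepsilon\to0$. Since $F(\Phi)\to F_*$, the third relation gives
\[
w^\top J(\Delta)\,u=\mu(\lambda-\mu)\;w^\top\Delta\,u .
\]
So the nonzero linear functional $\Delta\mapsto w^\top\Delta u$ is a left eigenvector of $J$, with eigenvalue $\mu(\lambda-\mu)>0$.
\end{proof}

\OtherForms*

\begin{proof}
(a) Let $(\Phi_t)_{t\le0}$ be the solution given by Lemma~\ref{lem:manifold}.
Its Gram matrix is constant, and hence equals that of its limit $\Phi_*$.
The point $\Phi_0$ is not stationary, so its span $U'$ differs from $U$ by Proposition~\ref{prop:main}(i).
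The encoders $\Phi_t$ with $t\to-\infty$ approach $\Phi_*$, and each flows to $\Phi_0$.

(b) The Jacobian is $I+\eta J$, which has the eigenvalue $1+\eta\mu(\lambda-\mu)$.

(c) The pair is stationary because $P\Phi_*=\Phi_*F_*$.
Identity \eqref{eq:key} holds with any matrix $F$ in place of $F(\Phi)$ on both sides.
Taking the same limit along $(\Phi_*+\varepsilon\Delta,F_*+\varepsilon E)$ shows that $(\Delta,E)\mapsto w^\top\Delta u$ is a left eigenvector of the joint Jacobian, with eigenvalue $2\alpha_\Phi\mu(\lambda-\mu)>0$.
\end{proof}

\Counterexample*

\begin{proof}
All norms are Frobenius norms.
The matrix $P$ is doubly stochastic, with trace $1.3$, determinant $0.02$ and $\|P\|^2=1.32$.
Its eigenvalues are therefore $1$, $0.2$ and $0.1$, and both $U$ and $\R\one$ are invariant.
In the orthonormal basis $[\Phi_*,\one/\sqrt3]$, it becomes $\operatorname{diag}(F_*,1)$.
So $F_*$ has eigenvalues $0.2$ and $0.1$, and $\|F_*\|^2=0.32$.

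Put $M(\Phi)=(I-F(\Phi))F(\Phi)^\top$ and $M_*=M(\Phi_*)$. Then
\[
\operatorname{tr}M_*=0.3-0.32<0,\qquad \det M_*=0.8\cdot0.9\cdot0.02>0,
\]
so both eigenvalues of $M_*$ have negative real part.
Hence $H=\int_0^\infty e^{sM_*}e^{sM_*^\top}\mathrm{d}s$ is positive definite and satisfies $M_*H+HM_*^\top=-I$.
Choose a closed ball $B$ around $\Phi_*$, of radius $\rho>0$, on which $\Phi$ has rank $2$ and $M(\Phi)H+HM(\Phi)^\top\preceq-\frac12I$.

Let $y_t=\one^\top\Phi_t$.
Identity \eqref{eq:key} with $w=\one$ and $\lambda=1$ gives $\ddt y_t=y_tM(\Phi_t)$.
As long as the solution stays in $B$, we thus have $\ddt(y_tHy_t^\top)\le-\frac12\|y_t\|^2$.
It follows that $\|y_t\|\le Ce^{-ct}\|y_0\|$, with constants $C,c>0$ depending only on $H$.

The orthogonal projection $\Phi\mapsto\Phi-\frac13\one\one^\top\Phi$ fixes $\Phi_*$, so it maps $B$ into $B$.
The image of any point of $B$ is therefore a basis of $U$, where $G$ vanishes.
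Since $G$ is Lipschitz on $B$, there is a constant $L$ with $\|G(\Phi)\|\le L\|\one^\top\Phi\|$ on $B$.
So, until it leaves $B$, the solution travels a distance of at most
\[
\frac{LC}{c}\|y_0\|\le K\|\Phi_0-\Phi_*\|,\qquad K:=\frac{\sqrt3\,LC}{c}.
\]
If $(1+K)\|\Phi_0-\Phi_*\|<\rho$, it never reaches the boundary of $B$, and $\|\Phi_t-\Phi_*\|\le(1+K)\|\Phi_0-\Phi_*\|$ for all $t\ge0$.
This is Lyapunov stability.
The solution has finite length, so it converges in $B$, and its limit is a basis of $U$ because $y_t\to0$.
\end{proof}

\subsection*{Proofs for Section~\ref{sec:value}}

\Joint*

\begin{proof}
Adding eigenvectors if necessary, we obtain a $k$-dimensional invariant subspace $U$ that contains $r^\pi$.
Let $\Phi_*$ be an orthonormal basis of $U$.
Each term of $V^\pi=\sum_t\gamma^tP^tr^\pi$ lies in $U$, so $V^\pi=\Phi_*\hat V_*$ for some $\hat V_*$.
By the Bellman equation, $\delta=0$ at $(\Phi_*,\hat V_*)$.

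The weight update at $\Phi_*$ is $\Phi_*^\top\delta=-(I-\gamma F_*)(\hat V-\hat V_*)$.
The eigenvalues of $F_*$ are eigenvalues of $P$ and lie in $[-1,1]$.
Hence $\hat V_*$ is the unique equilibrium of this update, and it is attracting.
The encoder updates $\delta\hat V_*^\top$ and $\delta\hat V_*^\top+G(\Phi_*)$ both vanish, the second by Proposition~\ref{prop:main}(i).
\end{proof}

\section{Limitations}

\textbf{Limitations of the model:}
We keep the setting of the original result: linear networks, one-hot states, uniform sampling and a fixed policy.
We do not treat the results of Voelcker et al.\ on reconstruction, observation functions or distractions.

\textbf{Limitations of the statement:}
Like the original, Proposition~\ref{prop:main} is local.
It says nothing about stationary points whose span is not invariant, and it does not assert that top-$k$ subspaces are stable.

\end{document}
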